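# Server Communication in Aggregate Measurement: A Dichotomy for Four Servers, and for Any Number without Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when aggregation servers can compute a histogram of $C$ secret-shared reports while exchanging $o(C)$ bits. Fix a finite report format. Assume that there are at most four servers, or that anything known to each of three servers is known to all of them. We prove that there are only two cases. Either the shares convert locally into additive shares, over the rationals, of a one-hot vector, and then $O(\log C)$ bits suffice. Or every protocol with additive error $E\ge1$ needs $\Omega(C/E^2)-O(1)$ bits, even if it offers no privacy. The constants depend on the format. The main tool is an exponential XOR lemma for any number of players whose inputs satisfy a promise, under the corresponding connectivity assumption.

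## 1 Introduction

In private ad measurement, each browser splits a report among several servers, and a Reporting Origin learns a noisy histogram of the reports. The proposed systems follow two designs.

In Prio [11] and in systems built on distributed point functions (DPFs) [7, 15], each server turns its share into a vector and keeps a running sum. Combining the sums costs almost nothing, but the reports are long or expensive to process. In the Bucketization protocol of Anderson, Chase, Durak, Ghosh, Laine and Weng [2], a share is no longer than the reported key, but the servers must shuffle all the reports. Its authors identify this linear server-to-server communication as its drawback.

One may hope for a third design. It could use more servers, interaction, randomization, or the slack that differential privacy leaves in the output. We show that, for a fixed report format in a broad class, none of these helps. **If the servers can avoid linear communication at all, they can do so by keeping running sums.** The class contains every format with at most four servers. It also contains every format, with any number of servers, in which anything known to each of three servers is known to all.

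### 1.1 Related Work

Prio+ [1] also shortens reports at the price of linear server communication. Information-theoretic DPFs are studied in [8].

A lower bound has to deal with a *promise*: most tuples of shares are not valid reports. Moreover, two servers together may determine the secret, so we cannot merge the servers into two parties. What is needed is an XOR lemma for many players under a promise.

For two players, such a lemma follows from singular values. For number-on-forehead inputs with a product distribution, it follows from the method of Babai, Nisan and Szegedy [3, 20]. Bhangale, Braverman, Khot, Liu and Minzer [6, Theorem 2] prove one for three players with pairwise connected inputs. This is the closest earlier result. For three players and $\pm1$ targets, see also [4, 21]. Braverman and Minzer [9] study parallel repetition of $k$-player XOR games, where every coordinate must be answered.

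Our contribution is the case of four or more players, where we know of no earlier exponential correlation bound of this generality. Unlike [6], we do not identify the exceptional frequencies exactly.

Several ideas in the proof are borrowed. Repeated Cauchy–Schwarz steps, and their use along paths, appear in [3, 6, 16]. Our termination argument resembles PET induction [5]. Colored subdivisions come from distributed computing [17]. That symmetric products make homotopy theory more linear goes back to Eckmann [13] and to Dold and Thom [12].

### 1.2 Overview

#### 1.2.1 The dichotomy

Call a format *additive* if the servers can locally map their shares to rational vectors that sum to the one-hot vector of the client's bucket. Call it *unreplicated* if every function of a report that each of three servers can compute alone can be computed alone by every server.

**Theorem 1.** *Fix a finite report format for $k$ servers. Suppose that $k\le4$ or that the format is unreplicated.*

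1. *If the format is additive, the exact histogram of $C$ reports can be computed with $O(\log C)$ bits.*
2. *Otherwise there is $\gamma>0$, depending only on the format, such that every protocol with error $E\ge1$ communicates at least $\gamma C/E^2-2$ bits.*

| Format, with $k\le4$ or unreplicated | Server communication at constant error |
|---|---|
| Additive | $O(\log C)$ |
| Not additive | $\Omega(C)$ |
| Perfectly private against each server (never additive) | $\Omega(C)$ |

Table 1: The format is fixed and $C$ grows.

#### 1.2.2 The XOR lemma

A *trade* is a signed multiset of reports in which every server's shares cancel. A format is additive exactly when no trade changes the histogram. Theorem 2 in Section 4 shows that one such trade, suitably connected, forces exponentially small correlation between the count and anything the servers compute locally.

Cauchy–Schwarz arguments can use a trade when its cancellations are symmetries of a binary tree. The work is to turn an arbitrary trade into one of these. We represent the trade by a homology class and remove its singularities one dimension at a time. Symmetric squares make each singularity spherical, and a spherical singularity can be filled by a cell.

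## 2 Preliminaries

### 2.1 Notation

There are $k\ge2$ servers and $B\ge2$ buckets. A *format* consists of finite sets $M_1,\dots,M_k$ and a distribution $\mu_x$ on $M_1\times\dots\times M_k$ for each bucket $x$. A client in bucket $x$ samples $m\sim\mu_x$ and sends $m_j$ to server $j$. The set of valid reports is
$$T=\{(x,m):\mu_x(m)>0\}.$$

The format is *additive* if there are maps $a_j:M_j\to\mathbb Q^B$ such that $\sum_ja_j(m_j)$ is the $x$-th unit vector for every $(x,m)\in T$. Server $j$ *knows* a function on $T$ if that function is determined by $m_j$. The format is *unreplicated* if every function known to three servers is known to all.

In a *protocol*, the servers write bits on a common board, whose contents determine who writes next. They may share any randomness that is independent of the reports. The output is a function of the board and the randomness, and the communication is the maximum number of bits written. This includes point-to-point protocols with a fixed message schedule, counting messages to the Reporting Origin.

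The protocol has *error $E$* if, for all client inputs and each bucket, its estimate for that bucket is within $E$ of the true count with probability at least $2/3$. The probability includes the clients' sampling.

#### 2.1.1 Example

Let $p>k$ be prime. A client with a bit $x$ samples $r\in\mathbb F_p$ and sends the Shamir share $x+jr$ to server $j$. We write this report as $(x,r)$.

Server $j$ confuses $(0,r)$ with $(1,r-1/j)$, which server $i$ confuses with $(0,r-1/j+1/i)$. So a function known to two servers is constant, and the format is unreplicated.

### 2.2 Games and Trades

A *game* is a set $T$ of *nodes* with a *view* $\pi_j:T\to M_j$ for each player $j\in[k]$. A *trade* is a finite integer combination $z$ of nodes with $\pi_j(z)=0$ for all $j$. Here and below, maps on nodes are extended linearly.

For $J\subseteq[k]$, join two nodes if some player in $J$ has the same view of both. The connected components are the *$J$-components*. A trade is *linked* if its support lies in one $J$-component for every $J$ of size three. The restriction of a trade to a $[k]$-component is again a trade.

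In the example, $z=\sum_r\big((1,r)-(0,r)\big)$ is a linked trade, and it changes the count of ones by $p$.

### 2.3 Facts from Topology

We write $\Delta^J$ for the simplex with vertex set $J$, and $*$ for the join. The space of unordered pairs in $Y$ is $\mathrm{SP}^2Y$. Homology has rational coefficients and cohomology has real coefficients. A homology class is *spherical* if it is a rational combination of images of spheres.

**Fact 1** [10, Chapter III]. Let $Y$ be a compact polyhedron with finitely many subpolyhedra $Y_J$. There are triangulations of $Y\times Y$ and $\mathrm{SP}^2Y$ in which each $\mathrm{SP}^2Y_J$ is a subcomplex and the projection is simplicial and injective on simplices. The simplices over a given simplex form one orbit of the swap. Also, $H^*(\mathrm{SP}^2Y)$ is the swap-invariant part of $H^*(Y\times Y)$.

**Fact 2** (bar spectral sequence [19]). Let $Y$ be a connected pointed polyhedron, and let $\mathcal H=H_*(\Omega Y)$. There is a natural increasing filtration $F_r$ of $H_m(Y)$ with $F_mH_m(Y)=H_m(Y)$. The quotient $F_r/F_{r-1}$ is naturally a subquotient of $\mathrm{Tor}^{\mathcal H}_r(\mathbb Q,\mathbb Q)$. The subspace $F_1$ is the image of $H_m(\Sigma\Omega Y)$. For $m\ge1$ it consists of spherical classes, since this is true of the homology of any suspension [14].

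**Fact 3** (Milnor–Moore [18]). The Hopf algebra $\mathcal H$ is the semidirect product of $\mathbb Q[\pi_1Y]$ with the enveloping algebra of a graded Lie algebra of primitive elements. Hence its largest graded-commutative quotient is $\mathbb Q[(\pi_1Y)^{\rm ab}]\otimes\mathrm{Sym}(V)$, where $V$ is primitive and $\mathrm{Sym}$ is the free graded-commutative algebra.

## 3 Subroutines

Throughout this section, $k\ge3$, $T$ is a finite game, and $g:T\to\mathbb R$. The lemmas are proved in the appendix.

### 3.1 Tree Trades

A *tree trade* is a pair of labelings $U,V$ of the leaves of a complete binary tree by nodes, with the following property. For each player $j$ there is a tree automorphism $h_j$ such that
$$\pi_jU(x)=\pi_jV(h_jx)\qquad\text{for every leaf }x.$$
Its *content* is the trade $\sum_xU(x)-\sum_xV(x)$.

**Lemma 1.** *Suppose $T$ has a tree trade whose content $c$ satisfies $g(c)\ne0$. Let $\mu$ be a distribution with full support on $T$. There are $\gamma>0$ and $\kappa\ne0$ such that, for all $n$, all real $\theta$ and all $f_j:M_j^n\to\mathbb C$ with $|f_j|\le1$,*
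$$\Big|\mathop{\mathbb E}_{t\sim\mu^n}e^{\mathrm i\theta\sum_ig(t_i)}\prod_{j=1}^kf_j(\pi_jt_1,\dots,\pi_jt_n)\Big|\le e^{-\gamma(1-\cos\kappa\theta)n}.\tag{1}$$

The next lemma moves tree trades between any two games, finite or not. A function of a node is *$j$-local* if it depends only on the view of player $j$.

**Lemma 2.** *Let $c$ be the content of a tree trade. Let $f_1,f_2,f_3$ map the nodes occurring in that tree trade into another game. In each case below, the stated chain is the content of a tree trade using only nodes in the images of these maps.*

- *(a) The chain $f_1(c)$, if $\pi_jf_1$ is $j$-local for all $j$.*
- *(b) The chain $f_1(c)+f_2(c)$, if the unordered pair $\{\pi_jf_1,\pi_jf_2\}$ is $j$-local for all $j$.*
- *(c) The chain $f_1(c)-f_2(c)+f_3(c)$, if there are players $i\ne j$ such that $\pi_if_1=\pi_if_2$, $\pi_jf_2=\pi_jf_3$, $\pi_jf_1$ is $j$-local, $\pi_if_3$ is $i$-local, and every $\pi_lf_m$ with $l\ne i,j$ is $l$-local.*

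### 3.2 Simplex Games

A *family* is a compact polyhedron $Z$ with nonempty subpolyhedra $Z_J$, for $J\subseteq[k]$ with $|J|\ge2$. They increase with $J$, and $Z_{[k]}=Z$.

The *simplex game* $\mathcal D(Z)$ has a node $(J,\sigma)$ for every continuous map $\sigma:\Delta^J\to Z_J$. Player $j$ sees the set $J\setminus\{j\}$ and the restriction of $\sigma$ to $\Delta^{J\setminus\{j\}}$, as a map into $Z$.

Inside the join $Z*\Delta^{[k]}$, call the vertices of the second factor $\star_1,\dots,\star_k$, and put
$$P_q(Z)=\bigcup_{|J|\ge q}Z_J*\Delta^{[k]\setminus J},\qquad P(Z)=P_2(Z).$$
Thus $P_k(Z)=Z$. A node $(J,\sigma)$ defines the singular simplex
$$\hat\sigma=\sigma*\mathrm{id}:\Delta^{[k]}\to P(Z).$$
The face of $\hat\sigma$ opposite vertex $j$ is $j$-local. Hence a trade $c$ in $\mathcal D(Z)$ is a cycle, with a class $[c]\in H_{k-1}(P(Z))$.

Given a triangulation, a node is *simplicial* if $\sigma$ is affine and sends each vertex $j\in J$ to a vertex $x_j$ of one common simplex of $Z_J$.

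**Lemma 3.** *Fix a triangulation in which all $Z_J$ are subcomplexes. Every tree trade in $\mathcal D(Z)$ can be replaced by one with simplicial nodes and the same class.*

### 3.3 Realizable Classes

A class $\alpha\in H^{k-1}(P(Z))$ is *realizable* if, for every tree trade in $\mathcal D(Z)$ with content $c$, some tree trade in $T$ has content $c'$ with $g(c')=\alpha([c])$. We give one realizable class and two ways to build more.

#### 3.3.1 The starting graph

Let $z$ be a trade in $T$. For each player $j$ and each pair of distinct nodes $t,t'$ with the same $j$-view, join $t$ to $t'$ by a path of two edges of color $j$. Label the middle vertex by $t$, and label each node by itself. This is a simple graph, and the ends of an edge of color $j$ have labels with the same $j$-view.

Let $Z_J$ be the union of those components of the subgraph with colors in $J$ that meet the support of $z$.

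**Lemma 4.** *For $z\neq0$, this family has a realizable class $\alpha$ and a class $\xi\in H_{k-1}(P(Z))$ with $\alpha(\xi)=\pm g(z)$.*

#### 3.3.2 Symmetric squares

Given a family $Z$, put $Z'_J=\mathrm{SP}^2Z_J$. There is a map $P(Z')\to\mathrm{SP}^2P(Z)$ that gives both points of a pair the same join coordinates. By Fact 1, $\alpha\times1+1\times\alpha$ descends to $\mathrm{SP}^2P(Z)$. Let $\alpha'$ be its pullback to $P(Z')$.

**Lemma 5.** *If $\alpha$ is realizable, so is $\alpha'$.*

Symmetric squares let us lower the filtration of Fact 2. For a connected polyhedron $Y$ with base point $b$, define $\psi,\iota:Y\to\mathrm{SP}^2Y$ by
$$\psi(y)=\{y,y\},\qquad\iota(y)=\{y,b\}.$$

**Lemma 6.** *For $r\ge2$, the map $\psi_*-2^r\iota_*$ sends $F_rH_m(Y)$ into $F_{r-1}H_m(\mathrm{SP}^2Y)$.*

#### 3.3.3 Filling a sphere

Let $|J|=q$ with $2\le q\le k-1$, and let $\varphi:S^{q-1}\to Z_J$. Make $\varphi$ simplicial by a homotopy. Attach its simplicial mapping cylinder, and then a cone on the free end of the cylinder. Add this piece to every $Z_I$ with $I\supseteq J$, and call the new family $Z'$.

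**Lemma 7.** *Every realizable class on $P(Z)$ extends to a realizable class on $P(Z')$.*

## 4 The Communication Dichotomy

### 4.1 From Trades to Tree Trades

**Theorem 2 (XOR lemma).** *Let $T$ be a finite $k$-player game, let $g:T\to\mathbb R$, and let $z$ be a trade with $g(z)\ne0$. Suppose that $k\le4$ or that $z$ is linked. Then $T$ has a tree trade whose content $c$ satisfies $g(c)\ne0$. Consequently, for every full-support distribution $\mu$, inequality (1) holds for some $\gamma>0$ and $\kappa\ne0$.*

*Proof.* If $k=2$, add a player with a constant view. Restrict $z$ to a $[k]$-component on which its $g$-value is nonzero. For $k=3$ it is then linked.

We construct, for $q=2,\dots,k$, a family $Z$, a realizable class $\alpha$, and a class
$$\xi\in H_{k-1}(P_q(Z))\quad\text{with}\quad\alpha(\xi)\ne0.$$
Lemma 4 gives the case $q=2$. In that family, all $Z_J$ contain a common point $b$, and $Z$ is connected. Unless $k=4$, every $Z_J$ with $|J|\ge3$ is also connected. Symmetric squares and sphere fillings preserve these properties.

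**Leading terms.** Let $q<k$. The space $P_q$ is obtained from $P_{q+1}$ by attaching, for each $J$ of size $q$, the contractible set $Z_J*\Delta^{[k]\setminus J}$ along $Z_J*\partial\Delta^{[k]\setminus J}$. The latter is the $(k-q-1)$-fold suspension of $Z_J$. Therefore
$$H_{k-1}(P_q,P_{q+1})\cong\bigoplus_{|J|=q}H_{q-1}(Z_J),\tag{2}$$
naturally in the family. Let $\xi_J$ be the components of the image of $\xi$, which we call its *leading terms*. For $q=k$, put $\xi_{[k]}=\xi$.

**Making the leading terms spherical.** For $q=2$ they lie in first homology, so they are already spherical.

Let $q\ge3$, and leave aside the case $(k,q)=(4,3)$ for the moment. The leading terms lie in $F_{q-1}$. Suppose they all lie in $F_r$ with $r\ge2$. Pass to the symmetric square $(Z',\alpha')$, with base point $\{b,b\}$. The maps $\psi$ and $\iota$ induce maps $P_q(Z)\to P_q(Z')$. Put
$$\xi'=\psi_*\xi-2^r\iota_*\xi.$$
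By Lemma 6, its leading terms lie in $F_{r-1}$.

We have $\psi^*\alpha'=2\alpha$. We also have $\iota^*\alpha'=\alpha$, because the second point of $\iota$ stays in a cone with apex $b$. Hence
$$\alpha'(\xi')=(2-2^r)\,\alpha(\xi)\ne0.$$
The class $\alpha'$ is realizable by Lemma 5. Repeating for $r=q-1,\dots,2$ puts all leading terms in $F_1$, so they are spherical.

**The case $(k,q)=(4,3)$.** Here $P_3(Z)$ is $Z$ with a cone attached on each $Z_J$, $|J|=3$, and these $Z_J$ may be disconnected. For each component $R$ of each such $Z_J$, choose a point $b_R\in R$ and a path in $Z$ from $b$ to $b_R$.

Define $\iota:P_3(Z)\to P_3(Z')$ as follows. On $Z$, send $y$ to $\{y,b\}$. Over the lower half of the cone on $R$, stay in $Z'$ and slide the second point from $b$ to $b_R$. Over the upper half, take the cone of $y\mapsto\{y,b_R\}$.

The first point of this map is homotopic to the inclusion into $P(Z)$, and the second factors through a graph. So again $\iota^*\alpha'=\alpha$. Lemma 6, applied to each $R$ with base point $b_R$, shows that $\psi_*\xi-4\iota_*\xi$ has spherical leading terms.

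**Increasing $q$.** Let $q<k$. Use Lemma 7 to fill the finitely many spheres that represent the leading terms. The image of $\xi$ in (2) becomes zero. Thus $\xi$ comes from a class in $H_{k-1}(P_{q+1})$, on which the extended $\alpha$ is still nonzero.

**The last step.** At $q=k$ we obtain a map $S^{k-1}\to Z$ on which $\alpha$ is nonzero. Represent it by a map $\sigma:\Delta^{[k]}\to Z$ that is constant on the boundary, and let $\sigma_0$ be the corresponding constant map.

Every player has the same view of $([k],\sigma)$ and $([k],\sigma_0)$. These two nodes form a tree trade of depth zero whose class is that sphere. Realizability gives the required tree trade in $T$, and Lemma 1 gives (1). ∎

### 4.2 Communication Analysis

*Proof of Theorem 1.* Suppose the format is additive. Let $D$ be a common denominator of the maps $a_j$, and let $Q=DC+1$. Each server sums $Da_j(m_j)$ over its shares modulo $Q$, adds its part of a random sharing of zero, and writes the result. This takes $kB\lceil\log_2Q\rceil$ bits. The board determines the histogram, and its distribution depends on nothing else.

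Suppose the format is not additive. Then, for some bucket, its indicator $g:T\to\{0,1\}$ is not a sum of rational functions of single shares. By linear algebra there is a trade $z$ with $g(z)\ne0$. We may take $z$ inside one $[k]$-component.

For $|J|=3$, the $J$-component of a report is known to the three servers in $J$. If the format is unreplicated, it is known to all, so it is constant on $[k]$-components. Then $z$ is linked. Theorem 2 therefore applies under either hypothesis.

Give the clients independent uniform buckets, so that the reports have a law $\mu^C$ with $\mu$ of full support. Let $N=\sum_ig(t_i)$, let $\hat N$ be the protocol's estimate, and put
$$\theta=\frac1{2E\max(1,|\kappa|)}.$$
Then
$$\operatorname{Re}\mathbb E\,e^{\mathrm i\theta(N-\hat N)}\ge\tfrac23\cos\tfrac12-\tfrac13>\tfrac14.$$
Fix the protocol's randomness so that this inequality persists.

If the communication is $L$, there are at most $2^L$ final boards. Each determines $\hat N$, and its indicator on $T^C$ is a product of functions of the individual servers' inputs. By (1),
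$$\tfrac14\le2^Le^{-\gamma(1-\cos\kappa\theta)C}.$$
Since $|\kappa\theta|\le1/2$, we have $1-\cos\kappa\theta\ge\kappa^2\theta^2/3$. The bound follows after changing $\gamma$. ∎

## 5 Existing Proposals

### 5.1 Bucketization and Prio

**Corollary 1.** *Fix a finite format in which the shares of any $t\ge1$ servers have a joint distribution independent of the bucket. Suppose that $k\le4t$ or that the format is unreplicated. Then every protocol with constant error communicates $\Omega(C)$ bits.*

*Proof.* If $k\le4t$, first merge the servers into at most four groups of size at most $t$. In either case, the expectation of $\sum_ja_j(m_j)$ is independent of the bucket, whatever the maps $a_j$. So the format is not additive, and Theorem 1 applies. ∎

Thus no fixed format of this kind removes the linear traffic of Bucketization. Prio avoids the bound by letting its field grow with $C$.

In our example, the servers can compute the count modulo $p$ with a constant number of bits. Yet for every fixed $p$ and every $k<p$, estimating the integer count within a constant takes $\Omega(C)$ bits.

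### 5.2 Distributed Point Functions

A private additive format is a DPF with rational outputs, so the usual reduction [15] gives private information retrieval.

**Corollary 2.** *Fix a finite format that has $k\le4$ or is unreplicated. Suppose it admits protocols with constant error and $o(C)$ communication. Then its shares are the queries of a perfectly correct $k$-server retrieval scheme for $B$-bit databases, with answers of $\lceil\log_2(4k)\rceil$ bits and the same privacy as the format.*

*Proof.* The format is additive by Theorem 1. On database $d$, server $j$ returns $\langle a_j(m_j),d\rangle$ modulo $2$, rounded to a multiple of $1/(2k)$. The answers sum to within $1/4$ of $d_x$ modulo $2$. ∎

## 6 Conclusions

For a fixed finite format with at most four servers, or without replication, local summation achieves sublinear server communication whenever any protocol does.

Two questions remain open. We have not proved the dichotomy for replicated formats with five or more servers, where the spaces $Z_J$ can be disconnected. We also give no useful estimate of $\gamma$, so the theorem does not address formats that grow with the number of clients.

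## A Appendix

### A.1 Tree Trades Bound Correlation (Lemma 1)

Join the trees $U$ and $V$ under a new root. The automorphism group $G$ of the resulting unlabeled tree is a 2-group, and it is transitive on leaves. Put $\operatorname{sgn}(h)=-1$ if $h$ exchanges the two halves, and call such an $h$ *odd*. Otherwise put $\operatorname{sgn}(h)=1$.

Let $s_j$ map the $U$-half to the $V$-half by $h_j$, and back by $h_j^{-1}$. It is an odd involution that preserves $j$-views. Fix a leaf $x_0$ of the $U$-half, and let $\Phi(h)$ be the label of $hx_0$. Then
$$\pi_j\Phi(s_jh)=\pi_j\Phi(h),\qquad\sum_h\operatorname{sgn}(h)g(\Phi(h))=|\mathrm{Stab}(x_0)|\,g(c)\ne0.$$

For a set $S$ of odd involutions and $w:G\to\mathbb R$, define
$$\beta_n(S,w)=\sup\Big|\mathop{\mathbb E}_{h\in G^n}e^{\mathrm i\sum_iw(h_i)}\prod_{s\in S}f_s(h)\Big|.$$
The supremum is over functions with $|f_s|\le1$ that are unchanged when any one coordinate is multiplied on the left by $s$.

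A *step* at an odd involution $s$, which need not belong to $S$, replaces $(S,w)$ by
$$S'=(S\setminus\{s\})\cup s(S\setminus\{s\})s,\qquad w'(h)=w(h)-w(sh).$$
It doubles $\sum_h\operatorname{sgn}(h)w(h)$.

**Cost of a step.** Suppose $\beta_m(S',w')\le(1-\eta)^m$ for all $m$. Let $F$ be the integrand of $\beta_n(S,w)$ with $f_s$ omitted. For $I\subseteq[n]$, let $s^Ih$ multiply the coordinates in $I$ by $s$. Average over a uniform $I$ and apply Cauchy–Schwarz. This bounds the squared correlation by
$$\mathop{\mathbb E}_I\mathop{\mathbb E}_hF(h)\overline{F(s^Ih)}.$$

Fix $I$ and the coordinates outside it. The remaining phase is $\sum_{i\in I}w'(h_i)$. In each coordinate of $I$, the factor $f_u(h)$ is invariant under $u$, and the factor $f_u(s^Ih)$ is invariant under $sus$. So the inner expectation has absolute value at most $(1-\eta)^{|I|}$. Hence
$$\beta_n(S,w)\le(1-\eta/2)^{n/2}\le(1-\eta/4)^n.$$

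**Some sequence of steps empties $S$.** We prove this for every finite 2-group with a surjective sign homomorphism, by induction on its order. Order two is clear.

Otherwise, the kernel of the sign contains a central involution $e$. Take a sequence that empties the image of $S$ in $G/\langle e\rangle$. Steps at elements outside the current set only enlarge it, so we may omit them. Lift a step at $\bar s$ to two steps, at $s$ and at $se$, where $s$ is a preimage in the current set.

Conjugation by $s$ fixes $s$ and $se$, and permutes the other elements. So the two steps remove the whole fiber over $\bar s$, and their image is exactly the step at $\bar s$. The lifted sequence therefore empties $S$.

**Conclusion.** Start with $S=\{s_1,\dots,s_k\}$ and $w=\theta\,g\circ\Phi$. The sequence ends at $(\varnothing,\theta W)$, where $W$ is independent of $\theta$ and has nonzero signed sum. Thus $W$ is not constant. Let $\kappa\ne0$ be a difference of two of its values. Then
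$$|\mathbb E\,e^{\mathrm i\theta W}|^2\le1-\frac{1-\cos\kappa\theta}{|G|^2}.$$
Going back through the steps gives $\beta_n(S,w)\le(1-\eta)^n$, with $\eta=\gamma_0(1-\cos\kappa\theta)$ for some $\gamma_0>0$.

Finally, let $\nu$ be the law of $\Phi(h)$, and let $p=\min_t\mu(t)$. Write $\mu=p\nu+(1-p)\nu'$. Condition on which coordinates are drawn from $\nu$, and on the values of all other coordinates. The left side of (1) is then at most $(1-p\eta)^n$. ∎

### A.2 Moving Tree Trades (Lemma 2)

For (a), relabel the leaves. For (b), replace each leaf $t$ by two children $f_1(t),f_2(t)$, and extend each $h_j$ by swapping children where needed.

For (c), let $f_4(t)$ be a node in the image of $f_3$ with the same $i$-view as $f_3(t)$, chosen as a function of that view. Put $U_m=f_mU$ and $V_m=f_mV$. Since $f_4$ is $i$-local, $U_4$ and $V_4$ are isomorphic as trees labeled by nodes. Consider the trees
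$$\big((U_1,V_4),(V_2,U_3)\big)\quad\text{and}\quad\big((V_1,U_4),(U_2,V_3)\big).$$

- A player $l\ne i,j$ matches the four subtrees in order.
- Player $j$ matches the first two in order and swaps the last two.
- Player $i$ matches $(U_1,V_4)$ with $(U_2,V_3)$, and $(V_2,U_3)$ with $(V_1,U_4)$.

So this is a tree trade. The labels of $U_4$ and $V_4$ cancel, leaving the stated content. ∎

### A.3 Subdivision and Rounding (Lemma 3)

We use the following *deformation principle*. Suppose the simplices $\hat\sigma$ of a trade are deformed in $P(Z)$, and the deformation of the face opposite $j$ is $j$-local for every $j$. Then the class is unchanged, because the side faces of the prisms cancel.

**Bisection.** Fix $i\ne j$, and let $m$ be the midpoint of the edge $ij$. Let $b_1,b_2,b_3$ be the affine maps that send the vertices $(i,j)$ to $(i,m)$, $(m,m)$ and $(m,j)$ respectively, and fix the other vertices. Put $f_a(J,\sigma)=(J,\sigma b_a)$ if $i,j\in J$, and $f_a(J,\sigma)=(J,\sigma)$ otherwise. These maps satisfy Lemma 2(c).

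To see that the class is preserved, let $d_S$ be the chain $b_1-b_2+b_3-\mathrm{id}$ on $\Delta^S$, for $S\supseteq\{i,j\}$. Its faces opposite $i$ and $j$ vanish. Since simplices are acyclic, there are chains $H_S$ in $\Delta^S$ with
$$\partial H_S=d_S-\sum_{l\in S\setminus\{i,j\}}\pm H_{S\setminus\{l\}},$$
with the usual face signs. Sum $\hat\sigma_*H_{[k]}$ over the part of the trade with $i,j\in J$. The face terms cancel, because each player $l\ne i,j$ knows whether $i,j\in J$. This gives the required homology.

**The simplices become small.** Perform one bisection for every pair of players. Consider a linear functional whose range on a simplex is $[0,1]$ at the start, and let $v_l$ be its value at vertex $l$ of a descendant.

Just after the pair $\{i,j\}$ is bisected, $v_i+(1-v_j)\ge1/2$. Each summand is affected by at most $k-2$ later bisections, and each of these at most halves it. So $v_j-v_i\le1-2^{-k}$ at the end. Thus each round shrinks diameters by a fixed factor. By uniform continuity, the images of all nodes eventually become as small as we wish.

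**Rounding.** For each $y\in Z$, fix a vertex $v(y)$ at which its barycentric coordinate is largest. That coordinate is at least $1/(\dim Z+1)$.

If $\sigma$ is small enough, all vertices $v(\sigma(j))$ belong to the carrier simplex of every point in the image of $\sigma$. They therefore span a simplex of $Z_J$. The straight-line homotopy from $\sigma$ to the affine map with these vertices stays in $Z_J$. Apply Lemma 2(a) and the deformation principle. ∎

### A.4 The Starting Graph (Lemma 4)

By Lemma 3, it suffices to consider tree trades with simplicial nodes $(x_j)_{j\in J}$. We map such a node into $T$ as follows. If all $x_j$ are equal, take their label. Otherwise they are the ends of one edge, of some color $j\in J$, and we take the label of $x_j$.

This map satisfies Lemma 2(a). Indeed, player $l$ sees at least one vertex. If it sees only one distinct vertex $x$, the chosen label has the same $l$-view as the label of $x$. If it sees two, it knows the edge and its color $j$. Then either $j\ne l$ and it sees $x_j$, or $j=l$ and both ends give the same view.

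Extend $g$ to vertices through their labels. Put $\omega_j(x,x')=g(x')-g(x)$ if $xx'$ is an edge of color $j$, and $\omega_j(x,x')=0$ otherwise. With $i=\min J$, the value of the chosen label is
$$g(x_i)+\sum_{j\in J,\ j>i}\omega_j(x_i,x_j).$$

The first term is $k$-local, since $i<k$. For fixed $i<j$, the term
$$\mathbf 1[\min J=i,\ j\in J]\;\omega_j(x_i,x_j)$$
is $l$-local for every $l>i$ with $l\ne j$. Local terms sum to zero on a trade. Only $(i,j)=(k-1,k)$ remains.

The simplicial complex $P(Z)$ has dimension at most $k-1$. So we obtain a cocycle by putting
$$\alpha(\star_1,\dots,\star_{k-2},x,x')=\omega_k(x,x'),$$
and zero on all other simplices. The preceding calculation says that $\alpha$ is realizable.

Since $\pi_j(z)=0$, there is a 1-chain $e_j$ of color $j$ with $\partial e_j=z$, made of paths between nodes of the support. Put
$$\xi=\sum_{i<j}(-1)^{i+j}(e_j-e_i)*\Delta^{[k]\setminus\{i,j\}}.$$
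Each $e_j-e_i$ is a cycle in $Z_{\{i,j\}}$. For $i<j<l$, the coefficient of $\Delta^{[k]\setminus\{i,j,l\}}$ in $\partial\xi$ is, up to sign,
$$(e_j-e_i)-(e_l-e_i)+(e_l-e_j)=0.$$
So $\xi$ is a cycle, and $\alpha(\xi)=\pm\omega_k(e_k-e_{k-1})=\pm g(z)$. ∎

### A.5 Symmetric Squares (Lemmas 5 and 6)

*Proof of Lemma 5.* Triangulate $Z'$ as in Fact 1. By Lemma 3, take a tree trade with simplicial nodes and content $c$. Each node $(J,\sigma)$ lifts to an affine map $(\sigma_1,\sigma_2)$ into $Z_J\times Z_J$, uniquely up to the swap. The same holds for its faces. Thus the maps $f_a(J,\sigma)=(J,\sigma_a)$ satisfy Lemma 2(b).

The chain
$$\sum_{(J,\sigma)}c(J,\sigma)\big((\hat\sigma_1,\hat\sigma_2)+(\hat\sigma_2,\hat\sigma_1)\big)$$
is a cycle in $P(Z)\times P(Z)$. It projects to twice the image of $c$ in $\mathrm{SP}^2P(Z)$. Evaluating $\alpha\times1+1\times\alpha$ on it gives
$$\alpha'([c])=\alpha([f_1(c)+f_2(c)]).$$
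Now use the realizability of $\alpha$. ∎

*Proof of Lemma 6.* The projection $Y\times Y\to\mathrm{SP}^2Y$ induces an algebra homomorphism
$$\mathcal H\otimes\mathcal H\to H_*(\Omega\,\mathrm{SP}^2Y).$$
It equals $\iota_*$ on each factor. Hence the image of $\iota_*$ is graded-commutative, and $\iota_*$ factors through the quotient
$$\mathcal A=\mathbb Q[(\pi_1Y)^{\rm ab}]\otimes\mathrm{Sym}(V)$$
of Fact 3.

The map $\psi_*$ has the same factorization, with the endomorphism $\Psi=\text{product}\circ\text{coproduct}$ of $\mathcal A$ inserted. This endomorphism squares group elements and doubles elements of $V$.

By the Koszul resolution, $\mathrm{Tor}^{\mathcal A}_r(\mathbb Q,\mathbb Q)$ is the $r$-th graded exterior power of $((\pi_1Y)^{\rm ab}\otimes\mathbb Q)\oplus V$. So $\Psi$ acts on it by $2^r$. Therefore $\psi_*$ and $2^r\iota_*$ agree on $\mathrm{Tor}^{\mathcal H}_r(\mathbb Q,\mathbb Q)$, and by Fact 2 they agree on $F_r/F_{r-1}$. ∎

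### A.6 Filling a Sphere (Lemma 7)

The space $P(Z')$ is the union of $P(Z)$ and $Z'_J*\Delta^{[k]\setminus J}$. They meet in $Z_J*\Delta^{[k]\setminus J}$. Both joins are contractible, since $J\ne[k]$. So $\alpha$ extends uniquely to a class $\alpha'$ on $P(Z')$.

Take a tree trade in $\mathcal D(Z')$, with simplicial nodes by Lemma 3. Choose a $q$-simplex $\tau$ of the new cone and a point $o$ in its interior. No vertex of $\tau$ lies in $Z$.

In each node $(x_i)_{i\in I}$, delete from $I$ every position $i\notin J$ at which $x_i$ is a vertex of $\tau$. If anything is deleted, then $I\supseteq J$ and the whole simplex lies in $Z'_J$. So the result is again a node. Each player can apply the rule to its own view, so Lemma 2(a) applies.

The class is preserved. Indeed, move each deleted vertex $x_i$ linearly to $\star_i$ inside $Z'_J*\Delta^{[k]\setminus J}$, and use the deformation principle.

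Now only the $q$ positions in $J$ can hold vertices of $\tau$. Since $\tau$ has $q+1$ vertices, every node avoids $o$.

The space $Z'\setminus\{o\}$ deformation retracts onto $Z$, moving the new piece within $Z'_J$. Compose every node with this retraction. Lemma 2(a) and the deformation principle give a tree trade in $\mathcal D(Z)$ with the same class in $P(Z')$. The realizability of $\alpha$ completes the proof. ∎
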